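# Kernel-Free Gaussian Process Change Point Detection Needs a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) change point detector raises an alarm when one stationary kernel no longer explains the data, so its guarantees depend on the kernel that the user chose. In this work, we determine when this choice can be avoided, by requiring false alarm control under *every* stationary GP at the observed inputs. For $n$ inputs in any dimension, some well-conditioned covariance change can be detected with false alarm probability $e^{-\Omega(n)}$ if and only if a fixed fraction of the inputs lies on a generalized grid of bounded rank and size $O(n)$. More precisely, if the equation $a-b=c-d$ has $n^3/K$ solutions among the inputs, the best exponent lies, up to constants, between $n/K^{O(1)}$ and $n/\ln(2K)$, and the upper bound is sharp. The lower bound comes from an explicit test with finite-sample thresholds and no assumption on the kernel. For Poisson or jittered time stamps, noisy independent segments that differ only in lengthscale or period have exactly the law of one stationary GP.

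## 1. Introduction

Patient monitoring, sensor networks and astronomical surveys all produce measurements at irregular times or places, and in each of them one needs to know whether the underlying process has changed. *Gaussian processes* (GPs) are a natural model for finding such *change points* (CPs), since they accept arbitrary inputs and account for correlation.

Saatçi et al. (2010) combine GPs with Bayesian online detection. Later work turns to hypothesis tests in order to control errors, for changes in the mean (Keshavarz et al., 2018), the covariance (Han et al., 2019), or any hyperparameter (Isupova et al., 2026). The ADAGA algorithm of Caldarelli et al. (2022) learns the hyperparameters from the data, and compares a GP trained on a window with one trained on a recent subwindow.

However, all these methods start from a kernel family. Caldarelli et al. (2022, Section 3.1) point out that this family decides what counts as a CP. They also observe that a global GP can absorb a change into its hyperparameters, and report that moderately richer kernels do not harm detection. This raises a basic question: can a CP be established against all stationary kernels at once?

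Existing theory does not answer it. Stationarity tests for irregular data are calibrated asymptotically, under weak dependence (Bandyopadhyay & Subba Rao, 2017). Preinerstorfer & Pötscher (2016) study error control that is uniform over broad classes of stationary Gaussian noise, but for regression coefficients and equally spaced data. Perrin & Schlather (2007) ask when a Gaussian vector can be read as a sample of a stationary field whose inputs may be chosen freely. The theory of alias-free sampling suggests that irregular inputs should help, since Poisson sampling identifies the spectrum and a grid does not (Shapiro & Silverman, 1960).

We show that for CP detection the opposite holds, and that the deciding quantity is the *additive energy* of the inputs. We are not aware of an earlier characterization of this kind.

**Contributions** In summary, we

- characterize the input sets on which a covariance change can be detected at an exponential rate without choosing a kernel (Theorem 3.3 and Corollary 3.4),
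- show how stationary kernels absorb changes on all other input sets, with a bound of optimal order (Theorem 3.5 and Proposition 4.1),
- construct a test that is valid for every stationary GP, and is powerful on any dense part of a grid, wherever the missing inputs lie (Theorems 3.7 and 3.8).

## 2. Background: Stationary GPs and Additive Energy

**Stationary GPs** A *window* is a set $\mathcal W=\{t_1,\dots,t_n\}\subset\mathbb R^p$ of $n\ge2$ distinct inputs, listed in order of arrival. Let $\mathcal P(\mathcal W)$ be the set of laws

$$\mathcal N(b\mathbf 1,\ \mathbf C+\sigma^2\mathbf I),\qquad \mathbf C_{ij}=k(t_i-t_j),$$

where $b\in\mathbb R$, $\sigma\ge0$, and $k$ is any real continuous positive definite function. We assume no smoothness, mixing, or bound on the variance.

**Additive Energy** For finite sets $\mathcal W,\mathcal S$, let

$$\mathsf E(\mathcal W,\mathcal S)=\#\{(a,b,c,d)\in\mathcal W^2\times\mathcal S^2:\ a-b=c-d\},\qquad K(\mathcal W,\mathcal S)=\frac{|\mathcal S|^3}{\mathsf E(\mathcal W,\mathcal S)}.$$

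We write $K(\mathcal W)=K(\mathcal W,\mathcal W)\in[1,n]$. This number is about $3/2$ for equally spaced times, and about $n/2$ when no nonzero lag occurs twice.

**Grids** A *grid* of rank $r\ge1$ and size $N=N_1\cdots N_r$ is a generalized arithmetic progression

$$\{g_0+a_1g_1+\dots+a_rg_r:\ a_i\in\mathbb Z,\ 0\le a_i<N_i\},\qquad g_i\in\mathbb R^p.$$

The rank may exceed $p$.

## 3. Kernel-Free Change Point Detection

In this section, we state our main results. They are proven in the supplementary material, Sections B, C and D.

### 3.1. Problem Setup

**Definition 3.1.** A test $\phi:\mathbb R^{\mathcal W}\to[0,1]$ is *kernel-free at level* $\delta$ if $\mathbb E_P\phi\le\delta$ for all $P\in\mathcal P(\mathcal W)$. The *evidence* $\operatorname{Ev}(Q)$ of a law $Q$ is the supremum of $\ln(1/\delta)$ over such tests with $\mathbb E_Q\phi\ge1/2$.

A constant test gives $\operatorname{Ev}(Q)\ge\ln2$. The test may depend on $Q$, so upper bounds on the evidence hold even when the change is known in advance. They also cover detectors that fit a kernel to the data, provided the level holds for every kernel.

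**Definition 3.2.** Let $\kappa>1$ and $\gamma\in(0,1]$. A law $Q=\mathcal N(\mathbf 0,\mathbf V)$ is *$\kappa$-regular* if $\kappa^{-1}\mathbf I\preceq\mathbf V\preceq\mathbf I$. It has a *variance CP of size $\gamma$ at $\nu$* if the differences $\mathbf V_{jj}-\mathbf V_{ii}$, for $i\le\nu<j$, are all at least $\gamma$ or all at most $-\gamma$.

Since $\mathcal P(\mathcal W)$ is scale invariant, only the condition number matters. Piecewise RBF or Matérn models with noise, on inputs with a fixed minimum separation, are regular after rescaling, with $\kappa$ independent of $n$. If the null covariance is well conditioned and known up to scale, comparing two sample variances detects a variance CP with an exponent of order $\min(\nu,n-\nu)$, whatever the inputs. Linear evidence is therefore our benchmark.

### 3.2. CPs and the Arithmetic of the Inputs

**Theorem 3.3.** *There are an absolute constant $C$ and a constant $c=c(\kappa,\gamma)>0$ such that the following holds for every window, with $K=K(\mathcal W)$.*

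*(a) Every $\kappa$-regular law $Q$ satisfies*

$$\operatorname{Ev}(Q)\le\frac{16\kappa n}{2+\ln K}.$$

*(b) There are at least $n/(2K)^C$ consecutive locations $\nu$ such that every $\kappa$-regular law $Q$ with a variance CP of size $\gamma$ at $\nu$ satisfies*

$$\operatorname{Ev}(Q)\ge\frac{c\,n}{(2K)^C}.$$

Part (a) allows any number of CPs, as well as gradual drifts.

**Corollary 3.4.** *Fix $\kappa>1$, and let $\mathcal W_n$ be windows with $n$ inputs. The following are equivalent.*

1. *Some sequence of $\kappa$-regular laws has evidence $\Omega(n)$.*
2. *White noise whose variance jumps from $1/\kappa$ to $1$ at a suitable location has evidence $\Omega(n)$.*
3. *$K(\mathcal W_n)$ is bounded.*
4. *$\Omega(n)$ of the inputs lie on a grid of bounded rank and size $O(n)$.*

### 3.3. Absorbing a Change into the Kernel

The upper bound follows from a result for a window and a subwindow.

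**Theorem 3.5.** *Let $\mathcal S\subseteq\mathcal W$ have $m$ inputs, with $K=K(\mathcal W,\mathcal S)\ge1$. Let $Q$ be the law of a sum $\mathbf x+\sigma\mathbf z+\mathbf v$ of independent terms. Here, the law of $\mathbf x$ is in $\mathcal P(\mathcal W)$, $\mathbf z$ is standard normal, and $\mathbf v$ is a centered Gaussian vector supported on $\mathcal S$ with covariance at most $\beta\sigma^2\mathbf I$, for some $\sigma,\beta>0$. Then*

$$\operatorname{Ev}(Q)\le\frac{(16\beta+1)\,m}{2+\ln K}+2\ln2.$$

Thus, a fixed increase in noise requires a subwindow of order at least $\ln(1/\delta)\ln K$, rather than $\ln(1/\delta)$.

The proof moves half of the noise power onto the frequencies at which the added signal happens to be large. The resulting kernel generates that signal cheaply. The additive energy measures whether it still looks like white noise at the inputs. For integer inputs, the modified noise simply has a spectral density between $1/2$ and $\sqrt K$ times that of the original noise.

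**Proposition 3.6.** *In Theorem 3.5, add a mean $b_t=\operatorname{Re}\int e^{i\omega\cdot t}\,\lambda(d\omega)$, where the complex measure $\lambda$ has total variation $a$. The bound then increases by at most $3a\sqrt n/\sigma$. On the line, a unit step has such a representation with $a=O(\ln(2D/g))$, where $D$ is the span of the window and $g$ is the gap containing the step.*

In particular, when $D/g$ is polynomial in $n$, a fixed mean shift alone has evidence $O(\sqrt n\ln n)$, even on a grid (see the end of Section B).

### 3.4. Thresholds

We now construct a test. Suppose that $\mathcal S$ and its translate $\mathcal S+h$ both lie in $\mathcal W$. Let $m=|\mathcal S|$, $\mathbf y_0=(y_s)_{s\in\mathcal S}$ and $\mathbf y_1=(y_{s+h})_{s\in\mathcal S}$.

Under stationarity, these vectors have the same law. Their energies can still differ greatly, for instance when two sinusoids beat. We show that a small number of sinusoids is the only possible cause, and this can be checked from the data. For $\mathbf e_\omega=(e^{i\omega\cdot s})_{s\in\mathcal S}$, define

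$$\rho_J(\mathbf y)=\sup_{\omega_1,\dots,\omega_J\in\mathbb R^p}\frac{\|\Pi\mathbf y\|}{\|\mathbf y\|},\qquad \rho_J(\mathbf 0)=1,$$

where $\Pi$ is the orthogonal projection onto the complex span of $\mathbf e_{\omega_1},\dots,\mathbf e_{\omega_J}$.

Fix a real symmetric matrix $\mathbf A$ with operator norm $\|\mathbf A\|\le1$, a number $\varepsilon\in(0,1)$, and an integer $q\ge1$. We report a CP if

$$|\mathbf y_1^T\mathbf A\mathbf y_1-\mathbf y_0^T\mathbf A\mathbf y_0|>4\varepsilon\big(\|\mathbf y_0\|^2+\|\mathbf y_1\|^2\big)\quad\text{and}\quad\max_{j=0,1}\rho_{8q+1}(\mathbf y_j)\le\varepsilon.\tag{1}$$

The choice $\mathbf A=\mathbf I$ compares variances. A symmetrized shift matrix compares covariances at a given lag, and so responds to a change of lengthscale.

**Controlling Type I Errors** No further condition on the inputs is needed.

**Theorem 3.7.** *The test (1) is kernel-free at level $6\exp(-\varepsilon^2q/16)$.*

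**Controlling Type II Errors** A grid ensures that noise cannot be fitted by few sinusoids.

**Theorem 3.8.** *Let $\mathcal S$ lie on a grid of rank $r$ and size $N$, and put $\Lambda=r\ln(2r)+\ln(N/m)$. Let $Q$ be $\kappa$-regular, and suppose that the covariances $\mathbf V_j$ of $\mathbf y_j$ satisfy $|\operatorname{Tr}[\mathbf A(\mathbf V_1-\mathbf V_0)]|\ge\gamma m$. There are $c,c'>0$, depending only on $\kappa$ and $\gamma$, such that for $\varepsilon=\gamma/32$ and $1\le q\le cm/\Lambda$ the type II error of (1) is at most $16e^{-cm}$. Moreover, $\operatorname{Ev}(Q)\ge c'm/\Lambda$.*

**Combining the Thresholds** Repeating the test gives an online detector that tolerates missing data.

**Corollary 3.9.** *Let the inputs be increasing integers with gaps at most $R$, and fix $\gamma$ and $\delta\in(0,1)$. There is a stopping rule with the following properties.*

- *Under every stationary GP, it ever stops with probability at most $\delta$.*
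- *Let $\nu\ge2$ and $w=\lceil C\ln(\nu/\delta)\rceil\le\nu$, where $C=C(\kappa,\gamma,R)$. If the first $\nu+w$ observations are $\kappa$-regular with a variance CP of size $\gamma$ at $\nu$, it stops by time $\nu+w$ with probability at least $1-\delta$.*

## 4. Sampling Schemes

This section applies the theory to common ways of collecting data. The proofs are in Section E.

**Repeated Schedules** Running one irregular schedule twice shows that Theorem 3.3(a) is sharp over the whole range of $K$.

**Proposition 4.1.** *For all integers $2\le m\le N\le m^2$, there is a window of $n=2m$ integers with $K\asymp N/m$ on which every $\kappa$-regular law with a variance CP of size $\gamma$ at $m$ has $\operatorname{Ev}(Q)\asymp n/\ln(2K)$. The implied constants depend only on $\kappa$ and $\gamma$.*

**Renewal Sampling** For i.i.d. gaps, the criterion becomes a condition on their distribution.

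**Proposition 4.2.** *Let the gaps $t_{i+1}-t_i$ be i.i.d. and positive, with finite mean.*

*(a) If they lie in $a\mathbb Z$ for some $a>0$, then, almost surely, $\kappa$-regular laws with a variance CP of size $\gamma$ at $\nu\in[\eta n,(1-\eta)n]$ have evidence $\Omega(n)$, for each fixed $\eta>0$.*

*(b) Otherwise, the supremum of $\operatorname{Ev}(Q)/n$ over $\kappa$-regular laws tends to zero in probability.*

**Continuous Time Stamps** Call a window *generic* if $t_2-t_1,\dots,t_n-t_1$ are linearly independent over $\mathbb Q$. This holds almost surely for Poisson sampling, and for a grid with independent continuous jitter, however small.

**Theorem 4.3.** *Split a generic window into segments. Under $Q$, let the segments be independent stationary GPs with arbitrary kernels $k_j$, constant means $b_j$, and noise variances $\sigma_j^2>0$. Put $v_j=k_j(0)+\sigma_j^2$.*

*(a) If all $b_j$ are equal and all $v_j$ are equal, then $Q\in\mathcal P(\mathcal W)$. Hence, no kernel-free test has power above its level.*

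*(b) For two segments with arbitrary $b_j$ and $v_j$,*

$$\operatorname{Ev}(Q)\le\ln\frac{400\,n\max_j(v_j+b_j^2)}{\min_j\sigma_j^2}.$$

On such inputs, a fixed change in mean or variance requires a window of order at least $1/\delta$. Since generic windows have $K\asymp n$, a polynomial loss in Theorem 3.3(b) is unavoidable.

**Averaging over the Inputs** Definition 3.1 conditions on the inputs, as GP tests usually do. Requiring the kernel to be fixed before the inputs are drawn does not restore the exponential rate.

**Proposition 4.4.** *Let $t_1,\dots,t_n$ be i.i.d. uniform on $[0,n]$. Given the inputs, let the observations under the alternative be independent $\mathcal N(0,1+\gamma\mathbf 1\{t_i>n/2\})$. Suppose that, averaged over the inputs, a test has power at least $1/2$, and type I error at most $\delta_n$ under each stationary GP independent of the inputs. Then $\ln(1/\delta_n)=o(n)$.*

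## 5. Conclusion

We have shown that a well-conditioned covariance change can have linear evidence against all stationary kernels exactly when the inputs contain a dense part of a grid. On other inputs, exponentially small false alarm probabilities require assumptions beyond Gaussianity and stationarity. Our results concern statistical limits: the constants are conservative, and we do not give an efficient algorithm for $\rho_J$. An exact criterion for one prescribed CP location on an arbitrary window remains open.

## References

Anderson, T. W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

Babcock, W. C. Intermodulation interference in radio systems. *Bell System Technical Journal*, 32, 1953.

Bandyopadhyay, S. and Subba Rao, S. A test for stationarity for irregularly spaced spatial data. *J. R. Stat. Soc. B*, 79, 2017.

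Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

Boutsidis, C., Drineas, P., and Magdon-Ismail, M. Near-optimal column-based matrix reconstruction. *SIAM J. Comput.*, 43, 2014.

Bussgang, J. J. Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT RLE Technical Report 216, 1952.

Caldarelli, E., Wenk, P., Bauer, S., and Krause, A. Adaptive Gaussian process change point detection. In *ICML*, 2022.

Chang, M.-C. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 113, 2002.

Chirka, E. M. *Complex Analytic Sets*. Kluwer, 1989.

Cohen, M. B., Nelson, J., and Woodruff, D. P. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016.

Feller, W. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 1971.

Han, J., Lee, K., Tong, A., and Choi, J. Confirmatory Bayesian online change point detection in the covariance structure of Gaussian processes. In *IJCAI*, 2019.

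Heintz, J. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 24, 1983.

Isupova, O., Kuzin, D., Gustafsson, F., and Mihaylova, L. Time series change point detection with Gaussian processes. arXiv:2611.13295, 2026.

Itô, K. Complex multiple Wiener integral. *Japanese J. Math.*, 22, 1952.

Keshavarz, H., Scott, C., and Nguyen, X. Optimal change point detection in Gaussian processes. *J. Statist. Plann. Inference*, 193, 2018.

Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.

Perrin, O. and Schlather, M. Can any multivariate Gaussian vector be interpreted as a sample from a stationary random process? *Statist. Probab. Lett.*, 77, 2007.

Preinerstorfer, D. and Pötscher, B. M. On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory*, 32, 2016.

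Saatçi, Y., Turner, R. D., and Rasmussen, C. E. Gaussian process change point models. In *ICML*, 2010.

Shapiro, H. S. and Silverman, R. A. Alias-free sampling of random noise. *J. Soc. Indust. Appl. Math.*, 8, 1960.

Tao, T. and Vu, V. *Additive Combinatorics*. Cambridge University Press, 2006.

## A. Useful Definitions and Lemmas

The first three lemmas are known results.

**Lemma A.1.** *Let $\mathbf z$ be standard normal, let $\mathbf B$ be real symmetric, and let $\lambda_+=\max(0,\lambda_{\max}(\mathbf B))$. For $x>0$,*

$$\mathbb P\big[\mathbf z^T\mathbf B\mathbf z-\operatorname{Tr}\mathbf B>2\|\mathbf B\|_F\sqrt x+2\lambda_+x\big]\le e^{-x}.$$

This is Lemma 1 of Laurent & Massart (2000). Its proof covers eigenvalues of either sign, since $\ln\mathbb Ee^{u(z^2-1)}\le u^2/(1-2\max(u,0))$ for $u<1/2$.

**Lemma A.2.** *There is an absolute constant $C_0\ge1$ such that, with $M=(2K(\mathcal W))^{C_0}$, some $\mathcal A\subseteq\mathcal W$ has $|\mathcal A|\ge n/M$ and $|\mathcal A-\mathcal A|\le M|\mathcal A|$, and lies on a grid of rank at most $M$ and size at most $e^M|\mathcal A|$.*

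This combines the Balog–Szemerédi–Gowers theorem with Freiman's theorem in torsion-free groups, with the bounds of Chang (2002). See Tao & Vu (2006), Chapters 2 and 5.

**Lemma A.3.** *Let $Y$ be an irreducible complex affine variety of dimension $d$.*

*(a) A generic affine subspace of codimension $d$ meets $Y$ in $\deg Y$ points, all outside any prescribed proper subvariety. Any affine subspace with finite intersection meets $Y$ in at most $\deg Y$ points. Degrees multiply under Cartesian products, and the closure of a linear image of $Y$ has degree at most $\deg Y$.*

*(b) A ball of radius $u$ centered on $Y$ meets $Y$ in $2d$-dimensional volume at least $\pi^du^{2d}/d!$. If $Y$ is a cone and the center is the origin, the volume is exactly $\deg Y$ times this number.*

For (a), see Heintz (1983). Part (b) is Lelong's inequality and the volume formula for cones (Chirka, 1989).

**Characters** Let $G$ be the additive group generated by $\mathcal W$. Its characters form a torus $\widehat G$, with Haar probability measure $d\chi$. We have $\int\chi(h)\,d\chi=\mathbf 1\{h=0\}$. By Kronecker's theorem, the characters $t\mapsto e^{i\omega\cdot t}$ are dense in $\widehat G$. For a finite positive measure $\mu$ on $\widehat G$, put

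$$\mathbf F_\mu=\Big[\operatorname{Re}\int\chi(s-t)\,\mu(d\chi)\Big]_{s,t\in\mathcal W}.$$

**Lemma A.4.** *For $\sigma>0$, the matrix $\mathbf F_\mu+\sigma^2\mathbf I$ is the covariance on $\mathcal W$ of a stationary kernel that is a finite nonnegative combination of cosines.*

*Proof.* Work in the space of matrices $\mathbf B=[b(s-t)]$, with $b$ real and even on $\mathcal W-\mathcal W$. Let $\mathcal C$ be the convex cone generated by the matrices $[\cos(\omega\cdot(s-t))]$. By density, its closure contains every $\mathbf F_\mu$.

For small $|\eta|$, the function $1+\eta\sum_hb(h)\overline{\chi(h)}$ is positive, and as a density it gives the matrix $\mathbf I+\eta\mathbf B$. Thus $\mathbf I$, and hence $\mathbf F_\mu+\sigma^2\mathbf I$, is interior to the closure of $\mathcal C$. A finite-dimensional convex set contains the interior of its closure. □

**Lemma A.5.** *If $Q=\mathbb E_{\mathbf v}Q_{\mathbf v}$ and $P_{\mathbf v}\in\mathcal P(\mathcal W)$, then $\operatorname{Ev}(Q)\le2\,\mathbb E_{\mathbf v}\mathrm{KL}(Q_{\mathbf v}\|P_{\mathbf v})+2\ln2$.*

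*Proof.* Data processing for the outcome of a test gives, for any laws $Q',P'$,

$$\mathrm{KL}(Q'\|P')\ge(\mathbb E_{Q'}\phi)\ln(1/\mathbb E_{P'}\phi)-\ln2.\tag{2}$$

Apply this to $Q_{\mathbf v},P_{\mathbf v}$, use $\mathbb E_{P_{\mathbf v}}\phi\le\delta$, and average. □

## B. Absorbing a Change into the Kernel

We split a nonlinear function of a Gaussian signal into a linear part and an uncorrelated distortion, following Bussgang (1952). That distinct differences keep such distortion away from a given set is classical in radio engineering (Babcock, 1953).

*Proof of Theorem 3.5.* Rescale so that $\sigma=1$, and put $L=\frac12\ln K$.

**Step 1: a random spectral density.** Let $\xi_s$, $s\in\mathcal S$, be independent standard circular complex Gaussians. Let $\mathbf w=\sqrt2\operatorname{Re}\boldsymbol\xi$, extended by zero to $\mathcal W$. Define on $\widehat G$

$$Z(\chi)=\frac1{\sqrt m}\sum_{s\in\mathcal S}\xi_s\overline{\chi(s)},\qquad f=e^L\,\mathbf 1\{|Z|^2>L\},\qquad g=\frac{Zf}{L+1}.$$

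Write $\hat F(t)=\int F(\chi)\chi(t)\,d\chi$, so that $\mathbf w=\sqrt{2m}\operatorname{Re}\hat Z$ on $\mathcal W$. Each $|Z(\chi)|^2$ is exponential with mean one. Hence, at every $\chi$,

$$\mathbb Ef=1,\qquad\mathbb Ef^2=e^L,\qquad\mathbb E[g\bar Z]=1,\qquad\mathbb E|g|^2=\frac{e^L}{L+1},\qquad\mathbb E\frac{|g|^2}f=\frac1{L+1},\tag{3}$$

with the convention $0/0=0$.

**Step 2: bounding the distortion.** Let $H_{a,b}$ be the orthonormal complex Hermite polynomials (Itô, 1952). They satisfy $H_{0,0}=1$, $H_{1,0}(z)=z$, and $H_{a,b}(e^{i\theta}z)=e^{i(a-b)\theta}H_{a,b}(z)$. For jointly circular standard Gaussians with $\mathbb EZ\overline{Z'}=\varphi$,

$$\mathbb E\,H_{a,b}(Z)\overline{H_{a',b'}(Z')}=\mathbf 1\{a=a',b=b'\}\,\varphi^a\bar\varphi^{\,b}.$$

By rotation symmetry and (3),

$$f-1=\sum_{j\ge1}a_jH_{j,j}(Z),\qquad g-Z=\sum_{j\ge1}b_jH_{j+1,j}(Z),$$

with $\sum|a_j|^2\le e^L$ and $\sum|b_j|^2\le e^L/(L+1)$.

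Put $\varphi(\psi)=m^{-1}\sum_{s\in\mathcal S}\psi(s)$ and $D(\psi)=\sum_{t\in\mathcal W}\psi(t)$. Then $|\varphi|\le1$ and $\mathbb EZ(\chi)\overline{Z(\chi')}=\varphi(\bar\chi\chi')$. Substituting $\psi=\bar\chi\chi'$ gives

$$\mathbb E|\widehat{(f-1)}(h)|^2=\sum_j|a_j|^2\int|\varphi|^{2j}\,\overline{\psi(h)}\,d\psi,\qquad\mathbb E|\widehat{(g-Z)}(t)|^2=\sum_j|b_j|^2\int\varphi|\varphi|^{2j}\,\overline{\psi(t)}\,d\psi.$$

By orthogonality of characters and $\mathcal S\subseteq\mathcal W$,

$$\int|\varphi|^2|D|^2=\frac{\mathsf E(\mathcal W,\mathcal S)}{m^2}=\frac mK,\qquad\int|\varphi|^4=\frac{\mathsf E(\mathcal S,\mathcal S)}{m^4}\le\frac1{mK}.$$

Let $\mathbf F=\mathbf F_{f\,d\chi}$. Summing the first identity over $h=s-t$, for $s,t\in\mathcal W$, yields

$$\mathbb E\|\mathbf F-\mathbf I\|_F^2\le e^L\int|\varphi|^2|D|^2=me^{-L}.\tag{4}$$

Summing the second over $t\in\mathcal W$ and applying Cauchy–Schwarz yields

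$$\mathbb E\sum_{t\in\mathcal W}|\widehat{(g-Z)}(t)|^2\le\frac{e^L}{L+1}\int|\varphi|^3|D|\le\frac{e^L}{(L+1)K}\le\frac1{L+1}.\tag{5}$$

**Step 3: the cost of generating $\mathbf w$.** Let $\boldsymbol\Gamma=(\mathbf I+\mathbf F)/2$. On $\mathcal W$, write $\mathbf w=\mathbf u+\mathbf d$ with $\mathbf u=\sqrt{2m}\operatorname{Re}\hat g$, and put $U=2m\int|g|^2/f$. For every real vector $\mathbf a$, Cauchy–Schwarz gives

$$\langle\mathbf a,\mathbf u\rangle^2\le U\int f\,\Big|\sum_ta_t\chi(t)\Big|^2d\chi=U\,\mathbf a^T\mathbf F\mathbf a.$$

Therefore, $\langle\mathbf a,\mathbf w\rangle^2\le2(U+\|\mathbf d\|^2)\,\mathbf a^T\boldsymbol\Gamma\mathbf a$. Taking $\mathbf a=\boldsymbol\Gamma^{-1}\mathbf w$ and using (3) and (5), we get

$$\mathbb E\,\mathbf w^T\boldsymbol\Gamma^{-1}\mathbf w\le2\,\mathbb E\big[U+\|\mathbf d\|^2\big]\le\frac{8m}{L+1}.\tag{6}$$

**Step 4: comparing the laws.** The covariance bound lets us couple $\sqrt\beta\,\mathbf w=\mathbf v+\mathbf v'$, with $\mathbf v'$ centered Gaussian and independent of $\mathbf v$. Then $\mathbf v=\mathbb E[\sqrt\beta\,\mathbf w\mid\mathbf v]$. Put $\boldsymbol\Gamma_{\mathbf v}=\mathbb E[\boldsymbol\Gamma\mid\mathbf v]$. The map $(\mathbf w,\boldsymbol\Gamma)\mapsto\mathbf w^T\boldsymbol\Gamma^{-1}\mathbf w$ is jointly convex, so Jensen's inequality, (4) and (6) give

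$$\mathbb E\,\mathbf v^T\boldsymbol\Gamma_{\mathbf v}^{-1}\mathbf v\le\frac{8\beta m}{L+1},\qquad\mathbb E\|\boldsymbol\Gamma_{\mathbf v}-\mathbf I\|_F^2\le\frac{me^{-L}}4\le\frac m{4(L+1)}.$$

Let $Q_{\mathbf v}$ be the conditional law of the data given $\mathbf v$. Let $P_{\mathbf v}$ be the law of $\mathbf x$ plus independent $\mathcal N(\mathbf 0,\boldsymbol\Gamma_{\mathbf v})$ noise. It lies in $\mathcal P(\mathcal W)$ by Lemma A.4, applied to the density $\frac12\mathbb E[f\mid\mathbf v]$.

The eigenvalues $\lambda_i$ of $\boldsymbol\Gamma_{\mathbf v}$ are at least $1/2$, so $\lambda_i^{-1}-1+\ln\lambda_i\le2(\lambda_i-1)^2$. By data processing,

$$\mathrm{KL}(Q_{\mathbf v}\|P_{\mathbf v})\le\mathrm{KL}\big(\mathcal N(\mathbf v,\mathbf I)\,\|\,\mathcal N(\mathbf 0,\boldsymbol\Gamma_{\mathbf v})\big)\le\tfrac12\mathbf v^T\boldsymbol\Gamma_{\mathbf v}^{-1}\mathbf v+\|\boldsymbol\Gamma_{\mathbf v}-\mathbf I\|_F^2.$$

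The expectation is at most $(4\beta+\frac14)m/(L+1)$, and Lemma A.5 concludes the proof. □

*Proof of Proposition 3.6.* Again take $\sigma=1$. Let $\mathbf G=[\int\cos(\omega\cdot(s-t))\,|\lambda|(d\omega)]$. Then $\operatorname{Tr}\mathbf G=an$, and $\langle\mathbf u,\mathbf b\rangle^2\le a\,\mathbf u^T\mathbf G\mathbf u$ for all real $\mathbf u$. Replace $\boldsymbol\Gamma_{\mathbf v}$ with $\boldsymbol\Gamma'=\boldsymbol\Gamma_{\mathbf v}+\eta\mathbf G$. As in Step 3,

$$(\mathbf v+\mathbf b)^T\boldsymbol\Gamma'^{-1}(\mathbf v+\mathbf b)\le\mathbf v^T\boldsymbol\Gamma_{\mathbf v}^{-1}\mathbf v+a/\eta.$$

The trace of the inverse does not increase, and the log-determinant increases by at most $2\eta an$. For $\eta=(2n)^{-1/2}$, the Gaussian divergence therefore increases by at most $a\sqrt{2n}$. This proves the first claim.

At the inputs, a unit step agrees with the convolution of the indicator of an interval of length at most $2D$ and a uniform density on an interval of length $g$. Its Fourier transform is bounded by $\min\{2D,2/|\omega|,4/(g\omega^2)\}$, whose integral is $O(\ln(2D/g))$. □

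For a mean shift alone, the same argument with $\mathbf v=\mathbf 0$ and $\boldsymbol\Gamma_{\mathbf v}=\mathbf I$ gives $\operatorname{Ev}(Q)\le3a\sqrt n/\sigma+2\ln2$.

## C. Thresholds for the Statistical Test

### C.1. Type I Errors

The next lemma uses the barrier method of Batson et al. (2012). Boutsidis et al. (2014) and Cohen et al. (2016) prove closely related column selection results. We include a proof of the version we need.

**Lemma C.1.** *Let $\boldsymbol\Sigma=\int\mathbf e_\omega\mathbf e_\omega^*\,\mu(d\omega)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with $\tau=\sum_{i>q}\lambda_i>0$. There are at most $8q$ vectors $\mathbf e_\omega$ such that the compression $\mathbf R$ of $\boldsymbol\Sigma$ to their orthogonal complement has $\|\mathbf R\|\le\tau/q$ and $\operatorname{Tr}\mathbf R\le2\tau$.*

*Proof.* Put $\lambda=\tau/q$ and $\eta=1/(4q)$. We select vectors one at a time. Along with the current compression $\mathbf R$, we maintain a number $u$ such that

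$$\lambda\mathbf I-u\mathbf R\succ0,\qquad\Phi=\operatorname{Tr}\big[\mathbf R(\lambda\mathbf I-u\mathbf R)^{-1}\big]\le2q.$$

Initially $u=-1$, and $\Phi=\sum_i\lambda_i/(\lambda_i+\lambda)\le q+\tau/\lambda=2q$. We stop if $\mathbf R=0$.

Otherwise, let $a_i$ be the eigenvalues of $\mathbf R(\lambda\mathbf I-u\mathbf R)^{-1}$. Since $\eta a_i\le1/2$, the matrix $\mathbf M=(\lambda\mathbf I-(u+\eta)\mathbf R)^{-1}$ is positive definite. The eigenvalues of $\mathbf R\mathbf M$ are $b_i=a_i/(1-\eta a_i)\le2a_i$. Thus $\sum b_i\le1/\eta$, and raising $u$ by $\eta$ increases $\Phi$ by $\eta\sum a_ib_i\le\eta\sum b_i^2$.

Let $\mathbf v$ be the projection of $\mathbf e_\omega$ onto the current subspace, and suppose that it is nonzero. Compressing further to $\mathbf v^\perp$ replaces $\mathbf M$ with $\mathbf M-\mathbf M\mathbf v\mathbf v^*\mathbf M/(\mathbf v^*\mathbf M\mathbf v)$. It therefore lowers $\Phi$ by

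$$\frac{\mathbf v^*\mathbf M\mathbf R\mathbf M\mathbf v}{\mathbf v^*\mathbf M\mathbf v}.$$

The numerator and denominator have $\mu$-integrals $\sum b_i^2$ and $\sum b_i$. So for some $\omega$ the decrease is at least $\sum b_i^2/\sum b_i\ge\eta\sum b_i^2$. Selecting it preserves the invariant.

After $8q$ steps, $u=1$, so $\|\mathbf R\|\le\lambda$. By interlacing, $\operatorname{Tr}\mathbf R\le\sum_i\min(\lambda_i,\lambda)\le2\tau$. □

*Proof of Theorem 3.7.* Under any null law, $\mathbf y_0$ and $\mathbf y_1$ have a common distribution $\mathcal N(b\mathbf 1,\boldsymbol\Sigma)$. By Bochner's theorem, and Lemma A.4 for the noise, $\boldsymbol\Sigma$ has the integral form in Lemma C.1.

If $\tau=0$, at most $q$ vectors $\mathbf e_\omega$ span the range of $\boldsymbol\Sigma$. Since $\mathbf e_0=\mathbf 1$, we then have $\rho_{8q+1}(\mathbf y_j)=1$ almost surely, and the test does not reject.

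Suppose that $\tau>0$. Let $\Pi$ project onto the span of $\mathbf 1$ and the vectors from Lemma C.1. The additional compression preserves both bounds of that lemma. Put

$$\mathbf B=(\mathbf I-\Pi)\mathbf A(\mathbf I-\Pi),\qquad\mathbf H=\operatorname{Re}\big(\boldsymbol\Sigma^{1/2}\mathbf B\boldsymbol\Sigma^{1/2}\big).$$

Then $\|\mathbf H\|\le\tau/q$ and $\|\mathbf H\|_F^2\le2\tau^2/q$. For $\mathbf y=b\mathbf 1+\boldsymbol\Sigma^{1/2}\mathbf z$, we have $\mathbf y^T\mathbf B\mathbf y=\mathbf z^T\mathbf H\mathbf z$. With $x=\varepsilon^2q/16$, Lemma A.1 shows that, except with probability $2e^{-x}$,

$$|\mathbf y^T\mathbf B\mathbf y-\operatorname{Tr}\mathbf H|\le\big(\varepsilon/\sqrt2+\varepsilon^2/8\big)\tau\le\varepsilon\tau.\tag{7}$$

We next bound $\tau$ from the data. Let $w_i=\min(\lambda_i,\lambda_q)$ and $W=\sum w_i=q\lambda_q+\tau$. Then $\sum w_i^2\le W^2/q$. Shifting a centered Gaussian cannot increase the probability of a centered ball (Anderson, 1955). Together with Lemma A.1, this gives

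$$\mathbb P\big[\|\mathbf y\|^2<\tau/2\big]\le\mathbb P\Big[\sum_iw_iz_i^2<W/2\Big]\le e^{-q/16}\le e^{-x}.\tag{8}$$

Finally, $|\mathbf y^T\mathbf A\mathbf y-\mathbf y^T\mathbf B\mathbf y|\le2\|\Pi\mathbf y\|\|\mathbf y\|$. By (7) and (8), except with probability $3e^{-x}$,

$$\rho_{8q+1}(\mathbf y)\le\varepsilon\quad\Longrightarrow\quad|\mathbf y^T\mathbf A\mathbf y-\operatorname{Tr}\mathbf H|\le4\varepsilon\|\mathbf y\|^2.$$

The number $\operatorname{Tr}\mathbf H$ is the same for $\mathbf y_0$ and $\mathbf y_1$. If the implication holds for both, (1) fails. A union bound concludes the proof. □

### C.2. Type II Errors

We need to count sums of $J$ sinusoids, whose amplitudes may be huge and nearly cancel. We do so through the degree of a secant variety. The order of the sinusoids is irrelevant, and the resulting factor $1/J!$ is what allows $J$ to be linear in $m$.

**Lemma C.2.** *Let $\mathcal S$ lie on a grid of rank $r$ and size $N$. Let $J\le N$ and $\eta\in(0,1)$. There is a set of at most*

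$$\Big(\frac{e(2r)^rN}J\Big)^J\Big(\frac3\eta\Big)^{2J(r+1)}$$

*unit vectors such that every unit vector of the form $\sum_{j\le J}c_j\mathbf e_{\omega_j}$ is within distance $\eta$ of one of them.*

*Proof.* Let $B=\prod_i\{0,\dots,2N_i-1\}$. Let $X\subset\mathbb C^B$ be the Zariski closure of the vectors $(cz^a)_{a\in B}$, for $c\in\mathbb C$ and $z\in\mathbb C^r$. This is the cone over a Segre–Veronese variety. It is irreducible, of dimension $r+1$ and degree $r!\prod_i(2N_i-1)\le(2r)^rN$. Let $Y$ be the closure of the image of $X^J$ under summation.

We first show that $\dim Y=J(r+1)$. Differentiate $(c_j,z_j)_j\mapsto(\sum_jc_jz_j^a)_a$ at $c_j=1$ and at distinct points $z_j\in\prod_i\{1,\dots,N_i\}$. The columns of the differential represent the values and first partial derivatives at the $z_j$, as functionals on polynomials of degree below $2N_i$ in variable $i$. Tensor-product Hermite interpolation shows that they are independent.

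Hence, over a dense Zariski-open subset of $Y$, the fibers of summation are finite, nonempty, and avoid the proper subvariety where two summands coincide. By permuting summands, each such fiber has at least $J!$ points. A generic affine subspace of codimension $\dim Y$ therefore has a preimage that meets $X^J$ in a finite set of at least $J!\deg Y$ points. Lemma A.3(a) gives

$$\deg Y\le\frac{(\deg X)^J}{J!}\le\Big(\frac{e(2r)^rN}J\Big)^J.$$

Choose grid coordinates $a(s)$ for each $s\in\mathcal S$, and let $Y'$ be the closure of the projection of $Y$ onto these coordinates. It is an irreducible cone of dimension $d\le J(r+1)$ and degree at most $\deg Y$. Taking $z_i=e^{i\omega\cdot g_i}$ for each frequency shows that it contains all sums of $J$ sinusoids.

Take a maximal $\eta$-separated set of unit vectors in $Y'$. The open balls of radius $\eta/2$ around them are disjoint, and lie in the ball of radius $1+\eta/2$ around the origin. By Lemma A.3(b), there are at most $(1+2/\eta)^{2d}\deg Y'$ of them. □

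*Proof of Theorem 3.8.* We take $c=c(\kappa,\gamma)$ sufficiently small throughout. By Lemma A.1, for each $j\in\{0,1\}$ and except with probability $4e^{-cm}$,

$$\frac m{2\kappa}\le\|\mathbf y_j\|^2\le2m,\qquad|\mathbf y_j^T\mathbf A\mathbf y_j-\operatorname{Tr}[\mathbf A\mathbf V_j]|<\frac{\gamma m}4.$$

Since $\gamma m/2=16\varepsilon m$, these bounds imply the first condition in (1).

Let $J=8q+1\le9cm/\Lambda\le m\le N$, and let $\mathcal U$ be the set from Lemma C.2 with $\eta=\varepsilon/2$. Since $\Lambda\ge r\ln2$,

$$\ln|\mathcal U|\le J\ln(em/J)+C(\gamma)J\Lambda\le\frac{\varepsilon^2m}{64\kappa}.$$

For a unit vector $\mathbf u$, the real and imaginary parts of $\mathbf u^*\mathbf y_j$ have variance at most one. Thus $\mathbb P[|\mathbf u^*\mathbf y_j|>a]\le4e^{-a^2/4}$. A union bound gives

$$\max_{\mathbf u\in\mathcal U}|\mathbf u^*\mathbf y_j|\le\frac\varepsilon2\sqrt{\frac m{2\kappa}},$$

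except with probability $4\exp(-\varepsilon^2m/(64\kappa))\le4e^{-cm}$. On these events, $\rho_J(\mathbf y_j)\le\varepsilon/2+\eta=\varepsilon$. This proves the type II bound.

If $m/\Lambda$ exceeds a large constant, take $q=\lfloor cm/\Lambda\rfloor$ and apply Theorem 3.7 to get $\operatorname{Ev}(Q)\ge c'm/\Lambda$. Otherwise, use $\operatorname{Ev}(Q)\ge\ln2$. □

*Proof of Corollary 3.9.* At time $n$, and for each $w\le n/2$, compare the last $w$ inputs with the preceding $w$. Their $w^2$ differences take at most $2Rw$ values. Hence, for some $h$, the earlier block contains a set $\mathcal S$ with $m\ge w/(2R)$ such that $\mathcal S+h$ lies in the later block. This set lies on a grid of rank one with $N/m\le2R^2$.

Run (1) with $\mathbf A=\mathbf I$, $\varepsilon=\gamma/32$ and $q=\lceil16\varepsilon^{-2}\ln(6n^3/\delta)\rceil$, and stop at the first rejection. By Theorem 3.7, the false alarm probability is at most $\sum_n\delta/(2n^2)<\delta$.

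At time $n=\nu+w\le2\nu$, a large enough $C$ ensures that $q\le cm/\Lambda$ and $16e^{-cm}\le\delta$. Theorem 3.8 then applies. □

## D. Proof of the Characterization

*Proof of Theorem 3.3.* For (a), apply Theorem 3.5 with $\mathcal S=\mathcal W$, $\mathbf x=\mathbf 0$, $\sigma^2=1/\kappa$ and $\beta=\kappa-1$. Since $K\le n$, we have $2\ln2\le15n/(2+\ln K)$, which gives the stated bound.

For (b), take $M$ and $\mathcal A$ from Lemma A.2, and put $C=4C_0$, so that $(2K)^C=M^4$. If $n\le M^4$, the claim follows from $\operatorname{Ev}(Q)\ge\ln2$. Otherwise $|\mathcal A|\ge8$. At least $|\mathcal A|/4\ge n/M^4$ consecutive locations $\nu$ then leave a third of $\mathcal A$ or more on each side.

Fix such a location. At least $|\mathcal A|^2/9$ pairs in $\mathcal A$ straddle it, and their differences take at most $M|\mathcal A|$ values. So there are $h$ and $\mathcal S\subset\mathcal A$, with $m\ge|\mathcal A|/(9M)$, such that $\mathcal S$ precedes the CP and $\mathcal S+h\subset\mathcal A$ follows it. For this set,

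$$\Lambda\le M\ln(2M)+M+\ln(9M)=O(M^2).$$

Theorem 3.8 with $\mathbf A=\mathbf I$ gives $\operatorname{Ev}(Q)\ge cn/M^4$. □

*Proof of Corollary 3.4.* Theorem 3.3 gives $1\Rightarrow3\Rightarrow2$, and $2\Rightarrow1$ is immediate. Lemma A.2 gives $3\Rightarrow4$. If $\mathcal A\subseteq\mathcal W_n$ lies on a grid of rank $r$ and size $N$, then $|\mathcal A-\mathcal A|\le2^rN$. By Cauchy–Schwarz, $\mathsf E(\mathcal W_n,\mathcal W_n)\ge|\mathcal A|^4/(2^rN)$, which gives $4\Rightarrow3$. □

## E. Proofs for the Sampling Schemes

In a set of $m$ inputs, at most $6m^2$ solutions of $a-b=c-d$ have two equal entries. We use this in the first two proofs.

*Proof of Proposition 4.1.* A uniformly random $m$-subset $\mathcal S$ of $\{1,\dots,N\}$ has expected energy at most $N^3(m/N)^4+6m^2\le7m^4/N$. Fix a set meeting this bound, and let $\mathcal W=\mathcal S\cup(\mathcal S+N)$. The energy is the fourth power of the $L^4$ norm of the exponential sum, so $\mathsf E(\mathcal W,\mathcal W)\le16\,\mathsf E(\mathcal S,\mathcal S)$. Cauchy–Schwarz gives $\mathsf E(\mathcal W,\mathcal W)\ge n^4/(4N)$. Thus $K\asymp N/m$. Apply Theorem 3.3(a), and Theorem 3.8 with $r=1$ and $\mathbf A=\mathbf I$. □

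*Proof of Proposition 4.2.* In case (a), the law of large numbers places the window on a grid of rank one and size $O(n)$. Among the $\Omega(n^2)$ pairs straddling $\nu$, some difference occurs $\Omega(n)$ times. Theorem 3.8 applies with $\Lambda=O(1)$.

In case (b), let $u(x)$ be the probability that the renewal process started at zero hits $x$. By Blackwell's theorem (Feller, 1971, Chapter XI), the expected number of renewals in a distant interval of length $\eta$ tends to $\eta$ divided by the mean gap. As $\eta$ is arbitrary, $u(x)\to0$.

Up to eight symmetries, a solution with distinct entries has the form $t_j-t_i=t_l-t_k$, with $i<j<k<l$. For fixed $i<j<k$, such an $l$ exists with probability at most $\mathbb Eu(t_j-t_i)$, which tends to zero as $j-i\to\infty$. The expected energy is therefore $o(n^3)$. Hence $K\to\infty$ in probability, and Theorem 3.3(a) applies. □

*Proof of Theorem 4.3.* Translate so that $t_1=0$. Then $G$ is freely generated by $t_2,\dots,t_n$. Every function of modulus one on $\mathcal W$ is thus a constant multiple of a character.

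(a) Let $v$ be the common variance, and choose $0<\sigma^2<\min_j\sigma_j^2$. After subtracting $\sigma^2\mathbf I$, the covariance of segment $j$ has entries $(v-\sigma^2)\,\mathbb E\operatorname{Re}\chi_j(s-t)$ for a random character $\chi_j$. Its law mixes the spectral measure of $k_j$ with Haar measure.

Draw independent uniform phases $\theta_j$, independently of the $\chi_j$. Let $\chi$ be the character that agrees with $e^{i\theta_j}\chi_j$ on each segment $j$, up to a common factor. Then $(v-\sigma^2)\,\mathbb E\operatorname{Re}\chi(s-t)$ reproduces each block and vanishes between segments. Lemma A.4 shows that $Q\in\mathcal P(\mathcal W)$.

(b) Now put $\sigma^2=\min_j\sigma_j^2$ and $V=2\max_j(v_j+b_j^2)$. Replace the two means with independent variables $b_j'\sim\mathcal N(0,V-v_j)$. This adds a constant kernel to each centered segment and makes both variances equal to $V$. By (a), the resulting law $P$ lies in $\mathcal P(\mathcal W)$.

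If $|b_j'-b_j|\le\sigma/(2\sqrt n)$ for both $j$, the conditional law is within divergence $1/8$ of $Q$. By Pinsker's inequality, a test with power $1/2$ rejects it with probability at least $1/4$. On these intervals $b_j'^2\le V$, and $V/2\le V-v_j\le V$, so each density is at least $e^{-1}(2\pi V)^{-1/2}$. Therefore,

$$\mathbb E_P\phi\ge\frac14\cdot\frac{\sigma^2}n\cdot\frac{e^{-2}}{2\pi V}\ge\frac{\sigma^2}{200Vn}.\qquad\square$$

*Proof of Proposition 4.4.* Fix $\eta\in(0,1/2)$. Let $U_1,\dots,U_q$ be independent complex processes whose real and imaginary parts are i.i.d. stationary Ornstein–Uhlenbeck processes. For any frequencies,

$$x(t)=\sqrt{2/q}\,\operatorname{Re}\sum_{j\le q}U_j(t/n)\,e^{i\omega_jt}$$

is a stationary GP. Add unit noise, average the type I bound over $\boldsymbol\omega\in[0,\Omega]^q$, and let $\Omega\to\infty$.

The inputs are almost surely rationally independent, so by Weyl's equidistribution theorem the phases $\omega_jt_i$ become i.i.d. uniform. The noise makes the conditional rejection probability continuous in these phases. By dominated convergence, the bound $\delta_n$ holds for the model

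$$y_i=z_i+\sqrt{2/q}\sum_{j\le q}|U_j(t_i/n)|\cos\theta_{ij},$$

with independent uniform $\theta_{ij}$.

Let $a$ be zero on $[0,\frac12-\eta]$, equal to $\sqrt\gamma$ on $[\frac12,1]$, and linear in between. Ornstein–Uhlenbeck processes have full support in $C[0,1]$. So the event that $\sup_{[0,1]}|U_j-a|\le1/q$ for all $j$ has a probability $\pi_q>0$, independent of $n$. Conditioned on this event, the test rejects with probability at most $\delta_n/\pi_q$.

Given the inputs and such paths, the $y_i$ are independent. Their densities satisfy $0\le-\ln p_i(y)\le C(1+y^2)$ by Jensen's inequality, where $C$ depends only on $\gamma$. Hence, the divergence of the alternative from $p_i$ is always bounded by a constant. Outside the interval where $a$ is increasing, it tends to zero uniformly as $q\to\infty$, by Lindeberg's central limit theorem and dominated convergence.

For a large fixed $q$, the expected total divergence is therefore at most $C'\eta n$, with $C'=C'(\gamma)$. Inequality (2) gives

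$$\ln(1/\delta_n)\le\ln(1/\pi_q)+2C'\eta n+2\ln2.$$

Divide by $n$, let $n\to\infty$, and then let $\eta\to0$. □
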